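\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\fav}{\operatorname{top}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pareto Optimal Allocation under Uncertain Strict Preferences in Polylogarithmically Many Rounds of Random Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the preferences in an assignment problem are uncertain, there may be no assignment that is Pareto optimal with probability one. How much interaction with the agents is needed to obtain one? Serial dictatorship asks $n$ agents, one after another, for their favourite item from a menu. We show that for strict preferences and truthful answers, the same kind of question gives an exponentially faster solution. A randomized protocol that asks each agent polylogarithmically many questions per round finishes in polylogarithmically many rounds with high probability. It needs no prior, its output is always exactly Pareto optimal, and its assignment probabilities approximate those of the probabilistic serial rule to any fixed accuracy. If the preferences are drawn from known independent lotteries, then $O(\log^2 n)$ rounds with one question per agent suffice with high probability. For correlated preferences and polylogarithmically many questions per agent and round, $\Omega(\log n/\log\log n)$ rounds are necessary. The method also gives randomized algorithms for Pareto optimal matching with strict preferences that take polylogarithmically many distributed rounds, polylogarithmic parallel time with nearly linear work, or polylogarithmically many semi-streaming passes.
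\end{abstract}

\begin{keyword}
Assignment problem, Pareto optimality, Preference elicitation, Round complexity.

\emph{JEL}: C63, C78, and D83
\end{keyword}

\maketitle

\section{Introduction}

An allocation is Pareto optimal (PO) if nobody can be made better off without making somebody else worse off. In the assignment problem, where $n$ agents rank $n$ items and each agent is to receive one item, a planner can reach such an allocation without knowing any preferences in advance. It lets the agents pick in turn from the items that remain. This procedure, serial dictatorship, requires little information but a great deal of waiting, since each question depends on all earlier answers. Moreover, every PO assignment is the outcome of some serial dictatorship~\cite{AS98}. One might therefore expect a long chain of dependent questions to be unavoidable. We show that it is not.

Our starting point is the work of Aziz, de Haan and Rastegari~\cite{AHR16}, later extended with Bir\'o~\cite{ABHR19}, on preferences that are uncertain for lack of information or communication. They call an assignment \emph{certainly PO} if it is PO with probability one, and they prove that deciding whether one exists is NP-complete. Hosseini et al.~\cite{HMSS21} and Peters~\cite{Pet22} allow the planner to ask questions until it can name an assignment that is PO for all preferences consistent with the answers. In the \emph{set-compare} model of Peters, a query asks an agent for her favourite item from a menu, and the $n-1$ queries of serial dictatorship are optimal in number. The number of \emph{rounds} that efficiency requires was brought into focus by Dobzinski, Nisan and Oren~\cite{DNO14}. It is now well understood for constant-factor approximations of maximum matching~\cite{ANRW15,BO17,MMS26}, but such approximations do not rule out improving trades. For exact Pareto optimality, Zheng and Garg~\cite{ZG19} obtain $O(\sqrt n)$ rounds in the congested clique, and $\tilde O(\sqrt m)$ parallel time on $O(m)$ processors when there are $m$ acceptable pairs. They also obtain polylogarithmic parallel time through algebraic algorithms for weighted matching. Like the recent NC algorithms for bipartite matching (see~\cite{KS26}), these use the whole input and a large polynomial amount of work. For stable matchings, fast distributed algorithms give up exactness~\cite{OR15,CC26}, as they must~\cite{FKPS10}, while suitable priors can reduce communication~\cite{ABKS20}.

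We use set-compare queries and the two uncertainty models of~\cite{AHR16}.
\begin{itemize}
\item \textbf{Joint Probability Model}: the whole preference profile is drawn from one distribution, with arbitrary correlations.
\item \textbf{Lottery Model}: each agent's preferences are drawn independently from a lottery of her own.
\end{itemize}
In each round the planner asks every agent at most $k$ queries, all at once. We call $k$ the \emph{width} of the protocol. We address the following questions.
\begin{itemize}
\item How many rounds of small width are needed to reach a certainly PO assignment?
\item Does the planner have to know the distribution?
\item Can a fast protocol also treat the agents fairly?
\end{itemize}

\paragraph{Results}
Throughout, preferences are strict and agents answer truthfully. Our main result (Theorem~\ref{thm:main}) is a randomized protocol of polylogarithmic width whose output is always certainly PO and which stops after polylogarithmically many rounds with high probability. We know of no earlier protocol of polylogarithmic width that takes $n^{o(1)}$ rounds. The guarantee holds for every profile, so the planner need not know the distribution. For any fixed $\varepsilon>0$, the protocol can also give each agent each of her sets of top items with at least $1-\varepsilon$ times the probability that she has under the probabilistic serial rule~\cite{BM01}.

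In the joint probability model, $\Omega(\log n/\log(2k))$ rounds of width $k$ are necessary, even if the distribution is known and the output only has to be PO with probability $1/2$ (Theorem~\ref{thm:lower}). At sufficiently large polylogarithmic width, the round complexity is therefore $(\log n)^{\Theta(1)}$. In the lottery model with known lotteries, $O(\log^2 n)$ rounds of width one suffice with high probability (Theorem~\ref{thm:lottery}). Finally, we obtain randomized algorithms that find a PO matching in polylogarithmically many CONGEST rounds, in polylogarithmic depth with nearly linear work, and in polylogarithmically many semi-streaming passes (Theorem~\ref{thm:models}). All upper bounds allow incomplete preference lists. They are asymptotic, and we have not optimized exponents or constants. Table~\ref{tab:results} collects the query bounds.

\begin{table}[h]
\centering
\small
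\begin{tabular}{llll}
\toprule
\textbf{Model} & \textbf{Width} & \textbf{Rounds} & \textbf{Source}\\
\midrule
Any, prior unknown & $1$ & $n-1$ & serial dictatorship\\
\midrule
Any, prior unknown & $O(\log^7 n)$ & $O(\log^6 n\log\log n)$ & Theorem~\ref{thm:main}\\
Any, prior unknown & $1$ & $(\log n)^{O(1)}$ & Corollary~\ref{cor:one}\\
Joint, prior known & $k$ & $\Omega(\log n/\log (2k))$ & Theorem~\ref{thm:lower}\\
Lottery, prior known & $1$ & $O(\log^2 n)$ & Theorem~\ref{thm:lottery}\\
\bottomrule
\end{tabular}
\caption{Rounds needed for a certainly PO assignment when $n$ agents strictly rank $n$ items. The new upper bounds hold in expectation and with high probability.}
\label{tab:results}
\end{table}

The main proof has two steps. We give each item a \emph{deadline} and let agents choose, at random times, among the items whose deadline has not passed. The first step shows that deadlines which balance supply and demand only \emph{approximately} suffice to carry out a long initial part of a serial dictatorship \emph{exactly}. Even approximate balance can require deadlines of precision about $1/n$. The second step reaches this precision by blurring the deadlines and repeatedly halving the blur. The key is that after each halving, approximate balance can be restored by moving every deadline by only polylogarithmically many blur widths.

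Several ingredients are classical. Deadlines are the exhaustion times of the eating algorithm of Bogomolnaia and Moulin~\cite{BM01}, which Che and Kojima~\cite{CK10} relate to random serial dictatorship in markets with many copies of each item. Our update rule is an ordinal analogue of Sinkhorn's iteration~\cite{Sin64} with $\varepsilon$-scaling~\cite{Ber88,Sch19}, anchored in the manner of Halpern~\cite{Hal67}. Level-set arguments related to ours appear in the analysis of proportional allocation~\cite{AZM18}. The lower bound is in the spirit of those for parallel sorting~\cite{AA88,Bop89}.

\section{Preliminaries}

There is a set $N$ of agents and a set $O$ of items, each of size at most $n$, where $n\ge2$. Agent $i$ has a set $A_i\subseteq O$ of acceptable items and a strict linear order $\succ_i$ on $A_i$. She prefers every acceptable item to receiving nothing. An \emph{assignment} gives each agent at most one acceptable item and each item to at most one agent. It is PO if no assignment is weakly better for all agents and strictly better for one. The \emph{standard case}, studied in~\cite{AHR16}, has $|N|=|O|=n$ and $A_i=O$ for all $i$. In that case a PO assignment gives every agent an item.

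A \emph{query} presents a menu $S\subseteq O$ to an agent $i$. Her answer $\fav_i(S)$ is her most preferred item in $S\cap A_i$, or $\bot$ if there is none. The queries of a round may depend on the planner's random choices and on the answers from earlier rounds. The output of a protocol is \emph{certainly PO} if it is PO for every profile consistent with the answers. It is then PO with conditional probability one in any uncertainty model.

In a \emph{serial dictatorship}, the agents come in some order and each takes her favourite acceptable item among those that remain, if there is one. The first agent in this order whose allocation is changed by another assignment is worse off in it. This gives the first of three standard facts.

\begin{fact}[see \cite{AS98}]\label{fact:sd}
Every outcome of a serial dictatorship is PO.
\end{fact}

\begin{fact}[K\H{o}nig]\label{fact:konig}
The edges of a bipartite multigraph of maximum degree at most $K$ can be partitioned, in polynomial time, into $K$ possibly empty matchings.
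\end{fact}

\begin{fact}[Chernoff]\label{fact:chernoff}
If $X$ is a sum of independent $0/1$ variables, $\Ex X\le B$, and $0<\beta\le1$, then $\Pr[|X-\Ex X|\ge\beta B]\le2e^{-\beta^2B/3}$.
\end{fact}

In the \emph{probabilistic serial} rule, each item is regarded as one unit of a divisible good. From time $0$ to time $1$, each agent eats her favourite acceptable unexhausted item at unit speed, as long as there is one. We write $\PS_i(U)$ for the amount that $i$ eats from a set $U$. A \emph{top set} of $i$ is a nonempty initial segment of her preference list.

We write $\lambda=\ln(n+1)$ and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm. Inequalities and logarithms of vectors are taken coordinatewise.

\section{Assignments from Deadlines}

The results of this section do not depend on the uncertainty model. A vector $p\in\R^O$ of \emph{deadlines} defines, for each time $t\ge0$, the menu
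\[
M(p,t)=\{o\in O: p_o>t\}.
\]
Let $x_{io}(p)$ be the length of the set of times $t\ge0$ with $\fav_i(M(p,t))=o$. It is zero for $o\notin A_i$, and otherwise
\begin{equation}\label{eq:x}
x_{io}(p)=\Bigl(p_o-\max\bigl(\{0\}\cup\{p_{o'}:o'\succ_i o\}\bigr)\Bigr)^+.
\end{equation}
The \emph{demand} for $o$ and the \emph{load} of $o$ are
\[
D_o(p)=\sum_{i\in N}x_{io}(p),\qquad L_o(p)=D_o(p)+(p_o-1)^+.
\]
The extra term in the load allows an unpopular item to reach load one. We call $p$ \emph{$\mu$-balanced} if $|L_o(p)-1|\le\mu$ for all $o$.

The following procedure takes one round of width $K$. It uses a horizon $\theta\in(0,1)$, and we call an item \emph{early} if $p_o\le\theta$.

\begin{quote}
\textsc{Settle}$(p,\theta,K)$
\begin{enumerate}
\item For each agent $i$, draw $K$ independent uniform times from $[0,\theta]$, and ask for $\fav_i(M(p,t))$ at each drawn time $t$.
\item Form a bipartite multigraph with one edge per query, joining the agent to her answer. Each answer $\bot$ is a separate vertex. If some early item has degree less than $K$, stop without assigning anything.
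\item Each item of degree more than $K$ keeps $K$ of its edges, chosen uniformly at random, and its other edges are deleted. Partition the remaining edges into $K$ matchings by Fact~\ref{fact:konig}, and select one of these uniformly at random.
\item Every agent covered by the selected matching is \emph{settled}. She receives the item she is matched to, or nothing if she is matched to a copy of $\bot$.
\end{enumerate}
\end{quote}

\begin{example}
Agents $1$ and $2$ have the list $a,b,c$, and agent $3$ has the list $b,a,c$. The deadlines $(p_a,p_b,p_c)=(1/2,2/3,1)$ are $0$-balanced. Let $\theta=0.7$ and $K=1$, so that $a$ and $b$ are early. At times $(0.2,0.6,0.4)$ the answers are $a,b,b$. Agent $1$ receives $a$, and one of the others receives $b$. At times $(0.55,0.6,0.4)$ everyone answers $b$, and the procedure stops in Step~2. Giving $b$ to agent $1$ would be unsafe here, because agent $3$ might later receive $a$.
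\end{example}

The procedure makes no mistakes, however poor the deadlines are.

\begin{lemma}\label{lem:safe}
Order the settled agents by increasing time of their selected queries. For every profile consistent with the answers, they receive what they would take as the first agents of a serial dictatorship in this order.
\end{lemma}
\begin{proof}
Suppose that the procedure passes Step~2. After the deletions, each early item has degree exactly $K$, so each of the $K$ matchings covers it.

We argue by induction along the order. Consider a settled agent $i$ with time $t$. An item $o\notin M(p,t)$ has $p_o\le t\le\theta$, so it is early. It is therefore assigned through a query whose time $t'$ satisfies $t'<p_o\le t$, and has been taken before the turn of $i$. Thus the items remaining at her turn form a subset of $M(p,t)$. If she answered $\bot$, none of them is acceptable. Otherwise her answer remains, because the selected edges form a matching, and it is her favourite remaining item.
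\end{proof}

All our protocols apply \textsc{Settle} repeatedly to the unsettled agents and unassigned items, keeping the parameter $n$ fixed. By Lemma~\ref{lem:safe}, the successive calls concatenate to one serial dictatorship. By Fact~\ref{fact:sd}, \emph{once every agent is settled, the assignment is certainly PO}. It remains to ensure progress, for which we use two choices of parameters.

\begin{lemma}\label{lem:wide}
Let $p$ be $\mu$-balanced with $0<\mu\le1/20$. Let $\theta=1-2\mu$ and $K=\lceil42\lambda/\mu^2\rceil$. With probability at least $1-n^{-5}$, the times drawn in Step~1 are such that every query is selected with conditional probability at least $(1-5\mu)/K$.
\end{lemma}
\begin{proof}
The degree of $o$ is a sum of independent $0/1$ variables. Its mean is at most
\[
KD_o(p)/\theta\le K\frac{1+\mu}{1-2\mu}\le(1+4\mu)K.
\]
If $o$ is early, all its demand arises before time $\theta$, and $D_o(p)=L_o(p)$. Its mean degree is then at least $K(1-\mu)/(1-2\mu)\ge(1+\mu)K$.

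Apply Fact~\ref{fact:chernoff} with $B=2K$ and $\beta=\mu/2$. All degrees are within $\mu K$ of their means, except with probability $2ne^{-7\lambda}\le n^{-5}$. In that case Step~2 is passed and all degrees are at most $(1+5\mu)K$. Each edge then survives the deletions with probability at least $1-5\mu$. A surviving edge is selected with probability $1/K$.
\end{proof}

In the next lemma the preferences may themselves be random.

\begin{lemma}\label{lem:narrow}
Let $K=1$ and $\theta=\theta_0:=1/(168\lambda)$. Suppose that the answers are independent, every item has expected degree at most $1.05/\theta_0$, and every early item has expected degree at least $0.95/\theta_0$. Then Step~2 is passed with probability at least $1-n^{-5}$, and each agent is settled with probability at least $\theta_0/3$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:chernoff} with $B=2/\theta_0$ and $\beta=1/4$. Except with probability $2ne^{-7\lambda}\le n^{-5}$, all degrees are within $1/(2\theta_0)$ of their means. Then early items have positive degree and all degrees are at most $2/\theta_0$. So each agent is settled with probability at least $(1-n^{-5})\theta_0/2\ge\theta_0/3$.
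\end{proof}

\section{Joint Probability Model}

To handle arbitrary correlations, we design a protocol that works for every fixed profile. Until the lower bound, probabilities refer only to the planner's random choices.

\subsection{Finding balanced deadlines}

For $0<\sigma\le1/2$, put $\tau=\sigma/\lambda$. A \emph{blur of width $\sigma$} is a random vector $\xi\in[0,\sigma]^O$ whose coordinates are independent with distribution function
\[
\Psi(s)=\frac{e^{s/\tau}-1}{n}\qquad(0\le s\le\sigma).
\]
Note that $\Psi(\sigma)=1$. We extend $\Psi$ by $0$ on the left and by $1$ on the right. The blur of width $0$ is the zero vector. Define
\[
D^\sigma_o(p)=\Ex\,D_o(p-\xi),\qquad
\ell^\sigma_o(p)=\frac{\max\{1,p_o\}+D^\sigma_o(p)}{2}.
\]
Then $\ell^0_o=(1+L_o)/2$, so our goal is to make $\ell^0_o$ close to one. We record that
\begin{equation}\label{eq:range}
\ell^\sigma_o(p)\ge p_o/2,\qquad\text{and}\qquad \ell^\sigma_o(p)=1/2\ \text{ if }p_o\le0.
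\end{equation}

The shape of the blur is chosen to make the natural correction of the deadlines stable.

\begin{lemma}\label{lem:nonexp}
For $0<\sigma\le1/2$, the map $F^\sigma(p)=p-\tau\ln\ell^\sigma(p)$ satisfies $\|F^\sigma(p)-F^\sigma(q)\|\le\|p-q\|$ for all $p,q\in\R^O$.
\end{lemma}
\begin{proof}
By the independence of the coordinates of $\xi$,
\[
D^\sigma_o(p)=\sum_{i:\,o\in A_i}\int_0^\infty\Psi(p_o-t)\prod_{o'\succ_i o}\bigl(1-\Psi(p_{o'}-t)\bigr)\,dt .
\]
This Lipschitz function is nonincreasing in $p_{o'}$ for $o'\ne o$. Almost everywhere, $\Psi'\le\Psi/\tau+\one_{[0,\sigma]}/(n\tau)$. As there are at most $n$ agents, we get $\partial D^\sigma_o/\partial p_o\le(D^\sigma_o+\sigma)/\tau$. Since $\tau+\sigma\le1$, for almost every $p_o$,
\[
\frac{\partial\ell^\sigma_o}{\partial p_o}
\le\frac{\tau+\sigma+D^\sigma_o}{2\tau}\le\frac{\ell^\sigma_o}{\tau}.
\]
Hence each coordinate of $F^\sigma$ is nondecreasing in every variable.

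For $c\ge0$, equation~\eqref{eq:x} gives $\ell^\sigma(q+c\one)\ge\ell^\sigma(q)$. We finish with the standard argument of Crandall and Tartar~\cite{CT80}. For $c=\|p-q\|$,
\[
F^\sigma(p)\le F^\sigma(q+c\one)\le F^\sigma(q)+c\one,
\]
and the same holds with $p$ and $q$ exchanged.
\end{proof}

The next lemma compares different blurs. A change of blur can alter the demand for an individual item greatly. However, demand for the items whose deadlines are postponed most can only move to items whose deadlines are postponed almost as much.

\begin{lemma}\label{lem:shift}
Let $p,q\in\R^O$ and $\Delta=q-p$. If $\sigma,\sigma'\in[0,1/2]$ and $\max\{\sigma,\sigma'\}\le w\le a$, then
\[
\sum_{o:\,\Delta_o\ge a}\ell^\sigma_o(p)\ \le\sum_{o:\,\Delta_o\ge a-2w}\ell^{\sigma'}_o(q).
\]
\end{lemma}
\begin{proof}
Fix outcomes $\xi,\xi'$ of the two blurs. Put $u=p-\xi$, $v=q-\xi'$, $c=a-w\ge0$, and $S=\{o:v_o-u_o\ge c\}$. Since $\|v-u-\Delta\|\le w$,
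\[
\{o:\Delta_o\ge a\}\subseteq S\subseteq\{o:\Delta_o\ge a-2w\}.
\]
Suppose that $\fav_i(M(u,t))=o\in S$. Then $v_o\ge u_o+c>t+c$, so $o\in M(v,t+c)$. Let $o'=\fav_i(M(v,t+c))$. If $o'\ne o$, then $o'\succ_i o$. Hence $u_{o'}\le t$, while $v_{o'}>t+c$. In either case $o'\in S$.

Integrating over $t\ge0$ and summing over agents gives $\sum_{o\in S}D_o(u)\le\sum_{o\in S}D_o(v)$. Demands are nonnegative, so
\[
\sum_{o:\,\Delta_o\ge a}D_o(p-\xi)\le\sum_{o:\,\Delta_o\ge a-2w}D_o(q-\xi').
\]
Take expectations, and note that $\max\{1,p_o\}\le\max\{1,q_o\}$ whenever $\Delta_o\ge a$.
\end{proof}

\begin{theorem}\label{thm:balance}
Let $1/(20n)\le\mu\le1/20$. There is a randomized protocol of width $O(\mu^{-4}\log^7n)$ with $O(\mu^{-2}\log^5n\,\log(\mu^{-1}\log n))$ rounds that, for every profile of strict preferences, returns $\mu$-balanced deadlines with probability at least $1-n^{-5}$.
\end{theorem}
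\begin{proof}
Set
\begin{gather*}
J=\lceil\log_2(10n/\mu)\rceil,\qquad \eta=\frac{\mu}{10J},\qquad
\Gamma=\frac{8\lambda^2}{\eta^2},\qquad \delta=\frac{\lambda}{2\Gamma},\\
T=\lceil(\Gamma+1)\ln(1/\delta)\rceil,\qquad
Q=\lceil36\,\delta^{-2}\ln(2n^6JT)\rceil,
\end{gather*}
and let $\sigma_j=2^{-j}$ and $\tau_j=\sigma_j/\lambda$. The protocol is as follows.

\begin{quote}
\textsc{Balance}$(\mu)$

Start with $p^0=0$. In stage $j=1,\dots,J$, set $z=p^{j-1}$ and repeat the following round $T$ times.
\begin{enumerate}
\item Ask each agent $Q$ queries. For each query independently, draw a uniform time $t\in[0,3]$ and a blur $\xi$ of width $\sigma_j$, and present the menu $M(z-\xi,t)$.
\item Let $X_o$ be the number of answers equal to $o$, and put $\hat\ell_o=(\max\{1,z_o\}+3X_o/Q)/2$.
\item Replace each $z_o$ by the point of $[0,3]$ nearest to
\[
\frac{p^{j-1}_o+\Gamma\,(z_o-\tau_j\ln\hat\ell_o)}{\Gamma+1}.
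\]
\end{enumerate}
Let $p^j$ be the value of $z$ at the end of the stage. Return $p^J$.
\end{quote}

There are $JT$ rounds of width $Q$. The stated bounds follow from $J=O(\log n)$, $\Gamma=O(\mu^{-2}\log^4n)$ and $1/\delta=O(\mu^{-2}\log^3n)$.

Consider one round of stage $j$, conditioned on the past. Since $z\in[0,3]^O$, all demand arises before time $3$, and $\Ex X_o=QD^{\sigma_j}_o(z)/3$. Apply Fact~\ref{fact:chernoff} with $B=Q(1+D^{\sigma_j}_o(z))/3$ and $\beta=\delta/2$. Except with probability $2e^{-\delta^2Q/36}$,
\begin{equation}\label{eq:estimate}
\bigl|\hat\ell_o/\ell^{\sigma_j}_o(z)-1\bigr|\le\delta/2.
\end{equation}
With probability at least $1-n^{-5}$ this holds for all items in all rounds, which we assume from now on. In particular, $\|\ln\hat\ell-\ln\ell^{\sigma_j}(z)\|\le\delta$.

By Lemma~\ref{lem:nonexp}, the map $z\mapsto(p^{j-1}+\Gamma F^{\sigma_j}(z))/(\Gamma+1)$ is a contraction of $\R^O$ with factor $\Gamma/(\Gamma+1)$. Its fixed point $q^j$ satisfies
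\begin{equation}\label{eq:fixed}
q^j-p^{j-1}=-\Gamma\tau_j\ln\ell^{\sigma_j}(q^j).
\end{equation}

\begin{claim}\label{claim:stage}
For $j=1,\dots,J$, we have
\[
\text{\rm(a)}\ \ \|\ln\ell^{\sigma_j}(q^j)\|\le2j\eta,
\qquad\text{\rm(b)}\ \ \|p^j-q^j\|\le\sigma_j .
\]
\end{claim}
\begin{proof}
We use induction on $j$.

\emph{Part (a) for $j=1$.} Here $q^1=-(4\lambda/\eta^2)\ln\ell^{\sigma_1}(q^1)$. If $q^1_o\le0$, then \eqref{eq:range} makes the right side positive in coordinate $o$, a contradiction. So $q^1_o>0$, and hence $\ell^{\sigma_1}_o(q^1)<1$. By~\eqref{eq:range}, $q^1_o<2$. Therefore $|\ln\ell^{\sigma_1}_o(q^1)|\le\eta^2/(2\lambda)\le2\eta$.

\emph{Part (a) for $j>1$, given (a) and (b) for $j-1$.} Write
\[
\sigma=\sigma_j,\quad \rho=2(j-1)\eta,\quad
\Lambda=\Gamma\tau_j=\frac{8\sigma\lambda}{\eta^2},\quad
h=-\ln\ell^{\sigma}(q^j),
\]
and let $\Delta=q^j-q^{j-1}$. The previous blur has width $2\sigma$. By~\eqref{eq:fixed} and (b) for $j-1$,
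\begin{equation}\label{eq:close}
\|\Delta-\Lambda h\|\le2\sigma .
\end{equation}
For integers $r\ge0$, put $a_r=\Lambda(\rho+\eta)+2\sigma+4\sigma r$ and
\[
S_r=\{o:\Delta_o\ge a_r\},\qquad S'_r=\{o:-\Delta_o\ge a_r\}.
\]
By~\eqref{eq:close}, $h_o\ge\rho+\eta$ on $S_r$ and $h_o\le-\rho-\eta$ on $S'_r$. Apply Lemma~\ref{lem:shift} with $w=2\sigma$ and $a=a_{r+1}$. Together with (a) for $j-1$, it gives
\[
e^{-\rho}|S_{r+1}|\le\sum_{o\in S_{r+1}}\ell^{2\sigma}_o(q^{j-1})
\le\sum_{o\in S_r}\ell^{\sigma}_o(q^j)\le e^{-\rho-\eta}|S_r|.
\]
With the roles of the two vectors exchanged, it gives
\[
e^{\rho+\eta}|S'_{r+1}|\le\sum_{o\in S'_{r+1}}\ell^{\sigma}_o(q^{j})
\le\sum_{o\in S'_r}\ell^{2\sigma}_o(q^{j-1})\le e^{\rho}|S'_r|.
\]
Thus $|S_r|$ and $|S'_r|$ are at most $ne^{-r\eta}$, and both sets are empty for $r=\lceil\lambda/\eta\rceil$. For this $r$ we have $r+1\le2\lambda/\eta$. Using~\eqref{eq:close} again,
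\[
\Lambda\|h\|\le a_r+2\sigma=\Lambda(\rho+\eta)+4\sigma(r+1)\le\Lambda(\rho+2\eta).
\]
This is (a).

\emph{Part (b) for $j$, given (a) for $j$.} As $2j\eta\le\mu/5\le1/100$, every coordinate of $\ell^{\sigma_j}(q^j)$ lies strictly between $1/2$ and $3/2$. By~\eqref{eq:range}, $q^j\in[0,3]^O$. Moving a vector to the nearest point of this box therefore does not increase its distance from $q^j$. By~\eqref{eq:fixed}, the distance from $z$ to $q^j$ is at most $\Gamma\tau_j$ at the start of the stage. Each round replaces a distance $d$ by at most $\frac{\Gamma}{\Gamma+1}(d+\tau_j\delta)$. Hence
\[
\|p^j-q^j\|\le e^{-T/(\Gamma+1)}\Gamma\tau_j+\Gamma\tau_j\delta\le2\Gamma\tau_j\delta=\sigma_j.\qedhere
\]
\end{proof}

It remains to remove the last blur. Let $p=p^J$, $q=q^J$ and $\sigma=\sigma_J\le\mu/(10n)$. For every outcome $\xi$ of the blur, $\|p-(q-\xi)\|\le2\sigma$ by Claim~\ref{claim:stage}(b). By~\eqref{eq:x}, $|D_o(p)-D^\sigma_o(q)|\le4n\sigma$. Therefore $|2\ell^0_o(p)-2\ell^\sigma_o(q)|\le5n\sigma\le\mu/2$. By Claim~\ref{claim:stage}(a), $|2\ell^\sigma_o(q)-2|\le2(e^{\mu/5}-1)\le\mu/2$. Since $L_o(p)-1=2\ell^0_o(p)-2$, the vector $p$ is $\mu$-balanced.
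\end{proof}

\subsection{A certainly Pareto optimal assignment}

To obtain fairness as well, we compare balanced deadlines with the probabilistic serial rule. Let the agents continue eating after time $1$. From time $1$ on, let each unexhausted item also disappear on its own at unit speed. Let $p^*_o$ be the time at which $o$ is exhausted. Then $L(p^*)=\one$, and for every top set $U$ of an agent $i$,
\begin{equation}\label{eq:ps}
\PS_i(U)=\min\Bigl\{1,\max_{o\in U}p^*_o\Bigr\}\ge\frac1n .
\end{equation}

\begin{lemma}\label{lem:ps}
If $p$ is $\mu$-balanced and $\mu<1$, then $(1-\mu)p^*\le p\le(1+\mu)p^*$.
\end{lemma}
\begin{proof}
We first show that if $L_o(u)<L_o(v)$ for all $o$, then $u\le v$. Otherwise, let $S=\{o:u_o>v_o\}\neq\emptyset$ and $a=\min_{o\in S}(u_o-v_o)$. Lemma~\ref{lem:shift} with $w=0$ gives $\sum_{o\in S}L_o(v)\le\sum_{o\in S}L_o(u)$, a contradiction.

By~\eqref{eq:x}, $L(cv)\ge cL(v)$ for $c\ge1$. Hence $p\le cp^*$ for every $c>1+\mu$, and $p^*\le cp$ for every $c>1/(1-\mu)$. Taking limits proves the lemma.
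\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $1/n\le\varepsilon\le1$. There is a randomized protocol, using no prior and polynomial computation per round, with the following properties for every profile of strict preferences.
\begin{enumerate}
\item[(i)] Its output is always certainly PO.
\item[(ii)] Its width is $O(\varepsilon^{-4}\log^7n)$. In expectation, and with probability at least $1-n^{-3}$, its number of rounds is
\[
O\bigl((\log n+\varepsilon^{-2})\log^5n\,\log(\varepsilon^{-1}\log n)\bigr).
\]
\item[(iii)] For all agents $i,i'$ and every top set $U$ of $i$,
\begin{align*}
\Pr[i\text{ receives an item of }U]&\ge(1-\varepsilon)\,\PS_i(U),\\
\Pr[i'\text{ receives an item of }U]&\le\PS_i(U)+\varepsilon .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The protocol runs in phases until all agents are settled. A phase applies \textsc{Balance}$(\mu)$ to the remaining agents and items, and then applies \textsc{Settle} with the parameters of Lemma~\ref{lem:wide}. We take $\mu=\varepsilon/20$ in the first phase and $\mu=1/20$ afterwards.

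Part (i) follows from Lemma~\ref{lem:safe} and Fact~\ref{fact:sd}, whether or not the calls to \textsc{Balance} succeed.

For (ii), condition on the history before a phase. By Theorem~\ref{thm:balance} and Lemma~\ref{lem:wide}, each remaining agent is settled in the phase with probability at least $(1-n^{-5})^2(1-5\mu)\ge1/2$. So more than $r$ phases are needed with probability at most $n2^{-r}$. The bounds now follow from Theorem~\ref{thm:balance}.

For (iii), consider the first phase and write $u=\PS_i(U)$. Condition on a $\mu$-balanced output $p$ of \textsc{Balance}. The menu of a query in \textsc{Settle} meets $U$ with probability $v=\min\{1,\max_{o\in U}p_o/\theta\}$. By~\eqref{eq:ps}, Lemma~\ref{lem:ps} and $\theta=1-2\mu$,
\[
u\le v\le(1+4\mu)u .
\]
Agent $i$ answers with an item of $U$ exactly when the menu meets $U$. For each of her $K$ queries, this happens together with the event of Lemma~\ref{lem:wide} with probability at least $u-n^{-5}$. At most one of her queries is selected. Removing the conditioning on $p$, she receives an item of $U$ with probability at least
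\[
(1-n^{-5})(1-5\mu)(u-n^{-5})\ge(1-n^{-5}-5\mu-n^{-4})\,u\ge(1-\varepsilon)u .
\]
Here we used $u\ge1/n$, $\varepsilon\ge1/n$ and $n\ge2$.

For the upper bound, again condition on a $\mu$-balanced $p$. Agent $i'$ answers a query with an item of $U$ with probability at most $v$. Whatever the times, a query is selected with probability at most $1/K$. So she receives an item of $U$ in the first phase with probability at most $v$. She remains unsettled with probability at most $5\mu+n^{-5}$. Allowing for the failure of \textsc{Balance}, the total is at most $u+9\mu+2n^{-5}\le u+\varepsilon$.
\end{proof}

By (iii), no agent's chance of an item from one of her top sets falls more than $2\varepsilon$ below another agent's chance of an item from that set. In this sense the outcome is also approximately envy-free.

Taking $\varepsilon=1$ and spreading each round of width $k$ over $k$ rounds gives the following.

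\begin{corollary}\label{cor:one}
For strict preferences in any uncertainty model, a randomized protocol of width one finds a certainly PO assignment in $O(\log^{13}n\log\log n)$ rounds, in expectation and with probability at least $1-n^{-3}$.
\end{corollary}

In the standard case, the expected total number of queries is thus within a polylogarithmic factor of the $n-1$ that are necessary even for sequential protocols~\cite{Pet22}.

\subsection{A lower bound}

We next show that the number of rounds cannot be made much smaller than logarithmic.

\begin{theorem}\label{thm:lower}
For every $n>200$ there is an instance of the joint probability model, in the standard case, with the following property. If a randomized set-compare protocol of width $k$ uses at most $R$ rounds and outputs a PO assignment with probability at least $1/2$, then
\[
R\ge\frac{\ln(n/200)}{\ln(275k)} .
\]
\end{theorem}
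\begin{proof}
Draw a uniformly random linear order $\rhd$ on $O$. Group positions $2j-1$ and $2j$ into a pair for each $j\le\lfloor n/2\rfloor$, and choose four distinct pairs uniformly at random. Each agent starts from $\rhd$ and reverses each chosen pair with probability $1/2$. All reversals are independent.

By averaging, we may assume that the protocol is deterministic. Its \emph{reference run} is the run in which every agent answers according to $\rhd$. Call an item $x$ \emph{exposed} if, in the reference run, it is the answer to a query whose menu contains the immediate successor of $x$ in $\rhd$. Let $\alpha$ be the expected fraction of exposed items.

\begin{claim}\label{claim:exposed}
$\alpha\le1/100+(275k)^R/n$.
\end{claim}
\begin{proof}
Fix an item $x$ and the order of the other items. The position of $x$ is uniform among $n$ possibilities. Let $W_r$ be the number of answers equal to $x$ in round $r$ of the reference run.

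The sequence $(W_1,\dots,W_R)$ determines the run. Indeed, suppose that the first $r-1$ rounds are determined. Then so are the queries of round $r$. As $x$ moves up in the order, the set of these queries that have answer $x$ only grows. This set is therefore determined by its size $W_r$. The other answers are determined by the order of the other items.

If $x$ is exposed, its successor is the best item other than $x$ in the menus with answer $x$. So each sequence corresponds to at most one position at which $x$ is exposed. The number of sequences with sum at most $100kR$ is
\[
\binom{100kR+R}{R}\le\bigl(e(100k+1)\bigr)^R\le(275k)^R .
\]
Hence the probability that $x$ is exposed and is the answer to at most $100kR$ queries is at most $(275k)^R/n$. Finally, a run has at most $nkR$ answers, so at most $n/100$ items are the answer to more than $100kR$ queries.
\end{proof}

The probability that the first item of some chosen pair is exposed is at most $4\alpha n/\lfloor n/2\rfloor\le12\alpha$. Fix $\rhd$ and the four pairs so that this does not happen. Then no reversal changes any answer, so the output is that of the reference run and does not depend on the reversals. If it leaves an agent unassigned, it is not PO. Otherwise, for each chosen pair independently, the two holders of its items both gain by exchanging them with probability $1/4$. Therefore
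\[
\frac12\le\Bigl(\frac34\Bigr)^4+12\alpha\le0.437+\frac{12\,(275k)^R}{n},
\]
which gives $(275k)^R\ge n/200$.
\end{proof}

By Markov's inequality, half of this bound applies to the expected number of rounds of a protocol that is always correct.

When lists may be incomplete, randomization is essential, as follows from a result of Mehra, Mukhopadhyay and Shah. A \emph{demand query} returns an agent's first acceptable item in an order chosen by the planner. They show that a deterministic algorithm with $R$ rounds of $q\ge n$ demand queries approximates maximum matching no better than $\Omega(n^2/(R^2q\log(2+Rq/n)))$~\cite[Theorem~4]{MMS26}. If all agents rank their acceptable items by index, one demand query simulates one of our queries. A PO assignment is a maximal matching, and hence a $2$-approximation. So deterministic protocols of polylogarithmic width need $\tilde\Omega(\sqrt n)$ rounds.

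\section{Lottery Model}

When the preferences are independent and their distributions are known, the planner can compute suitable deadlines without asking any queries.

\begin{theorem}\label{thm:lottery}
For the lottery model with known lotteries over strict preferences, there is a randomized protocol of width one whose output is always certainly PO. It takes $O(\log^2n)$ rounds in expectation and with probability at least $1-n^{-3}$, over the preferences and its own random choices. Each agent answers $O(\log n)$ queries in expectation. The computation per round is polynomial in $n$ and the size of the explicitly listed lotteries.
\end{theorem}
\begin{proof}
Condition on the history before a round, including the planner's random choices. The profiles that produce this history are those in which each agent's preferences agree with her own answers. They form a product set. So the preferences remain independent, and each conditional lottery is obtained by deleting the inconsistent lists and rescaling.

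On the remaining items, simulate an eating process with one eater for each possible list of each remaining agent. The eater follows that list, at a speed equal to its conditional probability. Let $p_o$ be the time at which $o$ is exhausted, or $1$ if this has not happened by time $1$. There are at most $n$ exhaustion events, so $p$ can be computed in polynomial time. Now call \textsc{Settle}$(p,\theta_0,1)$.

The answers are independent. The expected degree of $o$ is $1/\theta_0$ times the amount of $o$ eaten by time $\theta_0$. This is at most $1/\theta_0$, with equality for early items. By Lemma~\ref{lem:narrow}, each remaining agent is settled with probability at least $\theta_0/3$.

Each agent therefore answers at most $3/\theta_0=O(\log n)$ queries in expectation. Some agent remains after $r$ rounds with probability at most $ne^{-r\theta_0/3}$, which is at most $n^{-3}$ for $r=\lceil12\lambda/\theta_0\rceil=O(\log^2n)$. The same tail bound gives the expected number of rounds. The output is certainly PO by Lemma~\ref{lem:safe} and Fact~\ref{fact:sd}.
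\end{proof}

Apart from the bound on computation, the proof applies to every independent uncertainty model over strict preferences.

\section{Parallel and Distributed Models}

In \textsc{Balance}, an item's update depends only on its own state and on how often it is named. This makes the protocol useful beyond elicitation. Let $G$ be the bipartite graph of acceptable pairs, and let $m$ be its number of edges. In the CONGEST model, agents and items are processors that know $n$, and each agent knows her own list. In each round, $O(\log n)$ bits may be sent in each direction along each edge of $G$.

Pareto optimality cannot be \emph{verified} locally. On a long cycle in which each agent holds one item and also accepts the next, the assignment is PO exactly when at least one agent prefers her own item. Nevertheless, a PO assignment can be \emph{constructed} locally.

\begin{theorem}\label{thm:models}
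For strict, possibly incomplete preference lists, a randomized algorithm computes a PO assignment with probability $1-O(n^{-3})$ in each of the following ways:
\begin{enumerate}
\item[(i)] in $O(\log^7n\log\log n)$ CONGEST rounds on $G$;
\item[(ii)] on a PRAM, with depth $(\log n)^{O(1)}$ and work $(m+n)(\log n)^{O(1)}$;
\item[(iii)] with $n(\log n)^{O(1)}$ bits of memory, in $O(\log^7n\log\log n)$ passes over a stream that lists each acceptable pair once, with its rank, in arbitrary order.
\end{enumerate}
\end{theorem}
\begin{proof}
Run $r=\lceil12\lambda/\theta_0\rceil+\lceil12\lambda/\theta_0\rceil=O(\log^2n)$ phases. Each applies \textsc{Balance}$(1/20)$ and then \textsc{Settle}$(p,\theta_0,1)$ to the remaining agents and items. If $p$ is $(1/20)$-balanced, the expected degrees satisfy the hypotheses of Lemma~\ref{lem:narrow}. So in each phase, a remaining agent is settled with probability at least $(1-n^{-5})\theta_0/3\ge\theta_0/6$, and Step~2 of \textsc{Settle} is passed with probability at least $1-2n^{-5}$. Except with probability
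\[
ne^{-r\theta_0/6}+2rn^{-5}=O(n^{-3}),
\]
all agents are settled and Step~2 is always passed. We may therefore omit the test in Step~2, which is the only global operation. With $K=1$, the rest of \textsc{Settle} just has each named item choose a random agent who named it, while agents who answered $\bot$ leave. There are $O(\log^7n\log\log n)$ rounds of queries in total.

Words of $O(\log n)$ bits suffice. Inequality~\eqref{eq:estimate} bounds the error in $\ln\hat\ell_o$ by $0.6\delta$, whereas we used only the bound $\delta$. This leaves room for a numerical error of $\tau_j\delta/4$ in each update, and $1/(\tau_j\delta)$ is polynomially bounded in $n$. Sampling times and menu memberships with $O(\log n)$ bits changes the distribution of each menu by at most $n^{-c}$ in total variation, for any desired constant $c$. There are $n(\log n)^{O(1)}$ menus, so this adds $O(n^{-3})$ to the failure probability.

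For (i), each remaining item sends its deadline to its neighbours. Each remaining agent draws her own times and blurs, restricted to her acceptable items, and answers her own queries. She tells each neighbour how often she named it. Updates, selections and removals take a constant number of further rounds.

For (ii), a query to agent $i$ is a minimum computation over $|A_i|$ independently sampled entries. It takes $O(|A_i|+1)$ arithmetic operations and logarithmic depth. Counting answers and selecting agents can be done by sorting the answers. Each agent has polylogarithmically many queries.

For (iii), one pass answers one round of queries. For each query we store its time $t$ and the best menu item seen so far, with its rank. When a pair $(i,o)$ of a remaining agent and a remaining item arrives, we decide for each query of $i$ whether $o$ is on its menu. In \textsc{Balance} this is an independent coin with probability $\Psi(z_o-t)$. In \textsc{Settle} it is the test $p_o>t$.
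\end{proof}

\section{Conclusions}

Uncertain preferences can make Pareto optimality impossible to guarantee, and it is NP-complete to decide whether a guarantee is possible~\cite{AHR16}. We have shown that, for strict preferences, polylogarithmically many rounds of simple random queries remove both obstacles. The planner can produce an outcome of serial dictatorship without waiting for the dictators, provided that it may choose their order afterwards.

Several questions remain. In the joint probability model our upper and lower bounds differ in the power of the logarithm, and the correct power is open. Our lower bound relies on correlation, so the lottery model might need far fewer rounds. We make no claim about incentives, and it would be interesting to know which incentive guarantees are compatible with this speed. Finally, our proofs use strictness. If agents are indifferent among all their acceptable items, the PO assignments are exactly the maximum matchings, so an extension to ties would have to solve exact bipartite matching equally fast.

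\end{document}
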